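\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\BB}{\mathbb B}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{A Multiobjective Proximal Gradient Method with Optimal Complexity and Iterates of Finite Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bello-Cruz, Melo, Prudente and Serra proved that their proximal gradient method for convex composite multiobjective problems converges to a weakly Pareto optimal point and reaches accuracy $\varepsilon$ after ${\cal O}(1/\varepsilon)$ proximal subproblems. Under the same assumptions and for the same accuracy measure, we give a descent method that needs ${\cal O}(\varepsilon^{-1/4})$ subproblems and ${\cal O}(\log^2(1/\varepsilon))$ separate evaluations of the nonsmooth terms. If the gradients are only locally H\"older continuous with exponent $\nu$, the same method needs ${\cal O}(\varepsilon^{-1/(1+3\nu)})$ subproblems. These exponents are optimal among dimension-free bounds for deterministic first-order methods. With merely continuous gradients, the iterates have finite length and converge to a weakly Pareto optimal point. An example with two quadratic objectives shows that the original method admits neither a smaller exponent nor a bound on the length.
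\end{abstract}

\section{Introduction}

A multiobjective problem asks for a compromise among objectives that usually have no common minimizer. Given $F=(F_1,\ldots,F_m):\RR^n\to(\RR\cup\{+\infty\})^m$, we study
\begin{equation}\label{eq:prob}
\min_{x\in\RR^n}F(x),\qquad F_j=G_j+H_j,\quad j=1,\ldots,m,
\end{equation}
with $G_j$ convex and continuously differentiable, and $H_j$ convex and possibly extended-valued. The terms $H_j$ can encode constraints or worst-case costs in robust models \cite{TFY19}. In the latter case, even one evaluation of $H_j$ may require solving an optimization problem.

Descent methods for multiobjective problems include the steepest descent method \cite{FS}, the proximal point method \cite{BIS} and, for the composite model \eqref{eq:prob}, the proximal gradient method \cite{TFY19}. Building on \cite{BN}, Bello-Cruz, Melo, Prudente and Serra \cite{BMPS} proposed a variant, the MPG algorithm, that solves one subproblem per iteration and backtracks on the functions $G_j$ alone. Assuming that the image of $F$ is complete (Assumption~(A1) below), they proved convergence to a weakly Pareto optimal point \cite[Theorem~4.4]{BMPS}. For Lipschitz gradients, they showed that ${\cal O}(1/\varepsilon)$ iterations produce a point with $|\theta_\alpha(x)|\le\varepsilon$, where $\theta_\alpha(x)$ is the optimal value of the subproblem \cite[Theorem~5.4]{BMPS}.

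Better bounds are known for other methods, under a uniform boundedness condition on the weakly Pareto optimal set taken from \cite{TFY23}. The closest result is that of Miyazaki, Ito and Yagishita \cite{MIY}. For $\nu$-H\"older gradients, they obtain ${\cal O}(\varepsilon^{-1/(2\nu)})$ iterations for a criterion that implies $|\theta_1(x)|\le\varepsilon$. Their method takes $\varepsilon$ as an input, and they ask for one with a convergence guarantee. For Lipschitz gradients, accelerated methods reduce a function-value merit at the rate ${\cal O}(1/k^2)$ or $o(1/k^2)$ \cite{TFYacc,ZY,Huang}, which gives ${\cal O}(\varepsilon^{-1/2})$ or $o(\varepsilon^{-1/2})$ for $\theta_\alpha$. When $m=1$, the order $\varepsilon^{-1/4}$ is known \cite{KF,LPR,LOZ}; see \cite{JL} for higher-order methods and \cite{PSMZP} for near-optimal bounds with H\"older gradients. These scalar bounds involve the distance to a minimizer. Under (A1), however, the natural scalarizations of \eqref{eq:prob} may have no minimizer, and the condition of \cite{TFY23} may fail (Remark~\ref{rem:A1}).

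We strengthen both theorems of \cite{BMPS} without adding any assumption. Our method uses no problem constant and no target accuracy, its iterates never increase an objective, and its backtracking test involves only the functions $G_j$. We prove the following.
\begin{itemize}
\item[(i)] Under (A1) alone, the iterates converge to a weakly Pareto optimal point and have finite length (Theorem~\ref{thm:conv}).
\item[(ii)] If the gradients are also locally $\nu$-H\"older, then $|\theta_\alpha(x^k)|\le\varepsilon$ is reached after ${\cal O}(\varepsilon^{-1/(1+3\nu)})$ subproblems. This is ${\cal O}(\varepsilon^{-1/4})$ for $\nu=1$, and ${\cal O}$ can be replaced by $o$ along each run. Outside the subproblems, the functions $H_j$ are evaluated ${\cal O}(\log^2(1/\varepsilon))$ times (Theorem~\ref{thm:main}).
\item[(iii)] For Lipschitz gradients and without (A1), ${\cal O}(\varepsilon^{-1/2})$ subproblems suffice as soon as one objective is bounded below (Theorem~\ref{thm:noA1}).
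\item[(iv)] The exponent in (ii) is optimal (Theorem~\ref{thm:lower}). A change of algorithm is necessary: the bound ${\cal O}(1/\varepsilon)$ is tight for MPG, whose iterates can have infinite length (Theorem~\ref{thm:mpg}).
\end{itemize}
Unlike MPG, our method sometimes discards the solution of a subproblem. Discarded subproblems are included in all our counts.

Several ingredients come from earlier work. The inner loop is the universal accelerated method of \cite{Nes15,GN}, applied to a max-type model as in \cite{TFYacc}. Restarted acceleration is analyzed as an inexact proximal point method in \cite{Liang,BL}. Geometrically increasing regularization was used to make gradients small in \cite{AZ,LOZ}, and self-contractedness was used to bound the length of scalar proximal sequences in \cite{DDDL,BD}. What makes these tools work under (A1) is Lemma~\ref{lem:key}. It shows that an accelerated solve of fixed relative accuracy satisfies a Fej\'er-type inequality with respect to every point that dominates its output. It also shows that approximate stationarity survives when the scalarization is recentered at the new iterate.

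Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:alg} describes the method. Convergence and complexity are treated in Sections~\ref{sec:conv} and~\ref{sec:compl}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} closes the paper.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\NN=\{0,1,\ldots\}$, the norm is Euclidean, $\BB(x,r)$ is the closed ball with center $x$ and radius $r$, and $\iota_C$ is the indicator function of $C$. The symbols $\preceq$ and $\prec$ denote componentwise $\le$ and $<$. We set $D:=\dom(F)=\{x\mid F_j(x)<+\infty \text{ for all } j\}$.

\begin{definition}
A point $\bar x\in D$ is weakly Pareto optimal for \eqref{eq:prob} if no $x$ satisfies $F(x)\prec F(\bar x)$.
\end{definition}

If $\bar w$ minimizes a $\mu$-strongly convex function $\phi$ over a convex set $C$, then
\begin{equation}\label{eq:sc}
\phi(w)\ge\phi(\bar w)+\frac\mu2\|w-\bar w\|^2,\qquad\forall w\in C.
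\end{equation}
For $\nu\in[0,1]$, we call $\nabla\phi$ {\it $(\nu,L)$-H\"older} on a set $K$ if $\|\nabla\phi(w)-\nabla\phi(v)\|\le L\|w-v\|^\nu$ for all distinct $v,w\in K$. When $K$ is convex, this implies
\begin{equation}\label{eq:holder}
\phi(w)\le\phi(v)+\nabla\phi(v)^\top(w-v)+L\|w-v\|^{1+\nu},\qquad\forall v,w\in K.
\end{equation}
On a bounded set, every continuous gradient on $\RR^n$ is $(0,L)$-H\"older for some $L$.

\begin{definition}
A finite or infinite sequence $\{y^t\}\subset\RR^n$ is self-contracted if $\|y^{t+1}-y^l\|\le\|y^t-y^l\|$ whenever $t<l$.
\end{definition}

The next result is \cite[Theorem~3.3]{DDDL} applied to a piecewise constant curve; see also \cite[Section~2]{BD}.

\begin{lemma}\label{lem:self}
There is a constant $c_n$, depending only on $n$, such that every bounded self-contracted sequence in $\RR^n$ satisfies $\sum_t\|y^{t+1}-y^t\|\le c_n\sup_{t,l}\|y^t-y^l\|$.
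\end{lemma}

\section{Algorithm}\label{sec:alg}

The following conditions are in force in the whole paper.

\vspace{8pt}
\noindent{\bf General Assumption:} {\it The set $D$ is nonempty and, for every $j$:
\begin{itemize}
\item[(i)] $G_j:\RR^n\to\RR$ is convex and continuously differentiable;
\item[(ii)] $H_j$ is proper and convex, and $H_j+\iota_D$ is lower semicontinuous.
\end{itemize}}

Condition (ii) holds in the setting of \cite{BMPS}, where $D$ is closed and $H_j$ is continuous on its domain. We replace $H_j$ by $H_j+\iota_D$, which does not change the problem. For $x,y\in D$, define
\begin{align*}
\Phi_x(w)&:=\max_j\big(F_j(w)-F_j(x)\big),\\
\ell_{x,y}(w)&:=\max_j\big(G_j(y)+\nabla G_j(y)^\top(w-y)+H_j(w)-F_j(x)\big),\qquad \psi_x:=\ell_{x,x}.
\end{align*}
These functions are convex and lower semicontinuous, with domain $D$, and they satisfy
\begin{equation}\label{eq:basic}
\Phi_x(x)=\psi_x(x)=0,\qquad \ell_{x,y}\le\Phi_x,\qquad \Phi_x(w)\le\Phi_x(y)+\Phi_y(w).
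\end{equation}
For $\alpha>0$, the accuracy measure of \cite{BMPS} is the absolute value of
\begin{equation}\label{eq:theta}
\theta_\alpha(x):=\min_{w}\Big\{\psi_x(w)+\frac1{2\alpha}\|w-x\|^2\Big\}\le0 .
\end{equation}
We write $p_\alpha(x)$ for the minimizer in \eqref{eq:theta}.

Each iteration of our method approximately minimizes a function of the form
\begin{equation}\label{eq:P}
P(w):=\Phi_x(w)+\frac1{2\lambda}\|w-x\|^2 .
\end{equation}
This is done by the procedure below, whose inputs are $x\in D$, $\lambda>0$, $\eta>0$ and $\beta\in(0,1/100]$.

\vspace{12pt}
\hrule\vspace{0.1cm}
\noindent{\bf Procedure ACC$(x,\lambda,\eta,\beta)$}
\vspace{0.1cm}\hrule
\begin{description}
\item[Step A0.] Set $r:=\lambda\eta$, $T:=\lambda/\beta$ and $\delta:=r^2/(2T)$. Initialize $M\leftarrow1/T$ and $(A,u,z)\leftarrow(0,x,x)$.
\item[Step A1.] {\it Subproblem}\\
Let $a>0$ solve $Ma^2=A+a$. Set $A':=A+a$, $q:=a/A'$ and $y:=(1-q)u+qz$. Compute
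\begin{equation}\label{eq:sub}
z':=\argmin_w\Big\{a\,\ell_{x,y}(w)+\frac a{2\lambda}\|w-x\|^2+\frac{1+A/\lambda}2\|w-z\|^2\Big\},
\end{equation}
and set $u':=(1-q)u+qz'$.
\item[Step A2.] {\it Backtracking test}\\
If
\begin{equation}\label{eq:test}
G_j(u')\le G_j(y)+\nabla G_j(y)^\top(u'-y)+\frac M2\|u'-y\|^2+q\delta,\qquad\forall j=1,\ldots,m,
\end{equation}
accept the trial and set $(A,u,z)\leftarrow(A',u',z')$. Otherwise, reject it and set $M\leftarrow2M$.
\item[Step A3.] If $A\ge T$, return $u$. Otherwise, go to Step~A1.
\end{description}
\hrule

\vspace{12pt}
\hrule\vspace{0.1cm}
\noindent{\bf Restarted Multiobjective Proximal Gradient (RMPG) algorithm}
\vspace{0.1cm}\hrule
\begin{description}
\item[Step 0.] Choose $x^0\in D$, $\alpha>0$ and $\eta_0>0$. Set $\lambda_0:=\alpha$, $i_0:=0$ and $k\leftarrow0$.
\item[Step 1.] {\it Inexact proximal step}\\
Set $\beta_k:=1/(100(i_k+1)^2)$ and compute $v^k:={\rm ACC}(x^k,\lambda_k,\eta_k,\beta_k)$.
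\item[Step 2.] {\it Descent test}\\
If $F(v^k)\preceq F(x^k)$, set $x^{k+1}:=v^k$. Otherwise, set $x^{k+1}:=x^k$.
\item[Step 3.] {\it Parameter update}\\
Compute $\theta_\alpha(x^{k+1})$ and define $(\eta_{k+1},\lambda_{k+1},i_{k+1})$ by the first rule that applies.
\begin{description}
\item[Step 3.1.] If $|\theta_\alpha(x^{k+1})|\le2\alpha\eta_k^2$, take $(\eta_k/2,\ \alpha,\ 0)$.
\item[Step 3.2.] If $i_k=0$ and $\|x^{k+1}-x^k\|>\lambda_k\eta_k$, take $(\eta_k,\ 2\lambda_k,\ 0)$.
\item[Step 3.3.] Otherwise, take $(\eta_k,\ \lambda_k/2,\ i_k+1)$.
\end{description}
\item[Step 4.] Increase $k$ by one and return to Step~1.
\end{description}
\hrule
\vspace{8pt}

We add three observations. (a) By a {\it subproblem} we mean an instance of \eqref{eq:theta} or \eqref{eq:sub}. The two have the same structure, since the quadratic terms in \eqref{eq:sub} merge into one. Each subproblem comes with a bounded number of evaluations of $G_j$ and $\nabla G_j$. Separate evaluations of $H_j$ occur only at $x^0$ and in Step~2. (b) The algorithm is analyzed as an infinite process. In practice, one stops in Step~3 once $|\theta_\alpha(x^{k+1})|$ is small enough. (c) A {\it cycle} is a maximal block of iterations with the same {\it tolerance} $\eta_k$. Within a cycle, $\lambda_k$ starts at $\alpha$, is doubled some number of times, and is then halved until Step~3.1 applies. The doublings find a scale at which the proximal residual is of order $\eta_k$. The halvings carry this estimate down to a scale at which $\psi_x$ is a good model of $\Phi_x$.

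In what follows, $\sigma:=2/(1+3\nu)$. The next lemma adapts the analysis of \cite{Nes15,GN} so that H\"older continuity is needed only on an explicit ball.

\begin{lemma}\label{lem:acc}
Let $w^*$ minimize the function $P$ in \eqref{eq:P}, and let $\rho:=\|w^*-x\|$.
\begin{itemize}
\item[{\bf(i)}] Every triple $(A,u,z)$ held by ACC$(x,\lambda,\eta,\beta)$ satisfies
\begin{equation}\label{eq:inv}
AP(u)+\frac{1+A/\lambda}2\|w-z\|^2\le AP(w)+\frac12\|w-x\|^2+A\delta,\qquad\forall w\in D.
\end{equation}
\item[{\bf(ii)}] If all $\nabla G_j$ are $(\nu,L)$-H\"older on $K:=D\cap\BB(w^*,\rho+r)$, with $\nu\in[0,1]$, then ACC returns after at most $8\max\{1,(4Lr^\nu/(\beta\eta))^\sigma\}$ subproblems.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The initial triple satisfies \eqref{eq:inv}. Assume that the current one does, and consider a trial. The function
$$\Gamma(w):=AP(u)+a\,\ell_{x,y}(w)+\frac a{2\lambda}\|w-x\|^2+\frac{1+A/\lambda}2\|w-z\|^2$$
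is $(1+A'/\lambda)$-strongly convex, with minimizer $z'\in D$. By \eqref{eq:basic} and \eqref{eq:inv},
\begin{equation}\label{eq:up}
\Gamma(w)\le A'P(w)+\frac12\|w-x\|^2+A\delta,\qquad\forall w\in D.
\end{equation}
For $w\in D$ put $u_w:=(1-q)u+qw$, and call $w$ {\it admissible} if \eqref{eq:test} holds with $u_w$ in place of $u'$. Since $u_w-y=q(w-z)$, an admissible $w$ satisfies
$$\Phi_x(u_w)\le\ell_{x,y}(u_w)+\frac{Mq^2}2\|w-z\|^2+q\delta\le(1-q)\Phi_x(u)+q\,\ell_{x,y}(w)+\frac{Mq^2}2\|w-z\|^2+q\delta .$$
Multiplying by $A'$, and using $A'Mq^2=1$ and the convexity of $\|\cdot-x\|^2$, we obtain
\begin{equation}\label{eq:low}
A'P(u_w)\le\Gamma(w)+a\delta\qquad\text{for every admissible }w.
\end{equation}
If the trial is accepted, then $z'$ is admissible. In that case, \eqref{eq:low} and \eqref{eq:sc} give
$$A'P(u')+\frac{1+A'/\lambda}2\|w-z'\|^2\le\Gamma(w)+a\delta,\qquad\forall w\in D,$$
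and \eqref{eq:up} yields \eqref{eq:inv} for the new triple.

(ii) Taking $w=w^*$ in \eqref{eq:inv} gives $\|z-w^*\|^2\le\rho^2+2\lambda\delta=\rho^2+\beta r^2$. Hence $z\in K$ at all times, and $u,y\in K$ by convexity. Put
$$S:=\sqrt{MT}\ge1,\qquad \bar S:=\big(4Lr^\nu/(\beta\eta)\big)^\sigma .$$
We claim that every trial with $S\ge\bar S$ is accepted.

Since $A<T$ and $a^2=A'/M\le TA'$, we have $A'<T+\sqrt{TA'}$, and so $A'\le4T$. Thus $q=(MA')^{-1/2}\ge1/(2S)$. The sum of two nonnegative numbers is at least any of their weighted geometric means. Therefore, for $h\ge0$,
$$\frac M2h^2+q\delta\ge\Big(\frac{S^2h^2}{4T}\Big)^{\frac{1+\nu}2}\Big(\frac{r^2}{4ST}\Big)^{\frac{1-\nu}2}=\frac{\beta\eta\,S^{1/\sigma}}{4r^\nu}\,h^{1+\nu}\ge Lh^{1+\nu}.$$
By \eqref{eq:holder}, every point of $K$ is admissible, so it suffices to show that $z'\in K$. Suppose not, and let $w\in K$ be the point of the segment $[w^*,z']$ at distance $\rho+r$ from $w^*$. As $\Gamma$ is convex and minimal at $z'$, the point $w$ minimizes $\Gamma$ on $[w^*,w]$. From \eqref{eq:sc}, \eqref{eq:up}, \eqref{eq:low} and $P(u_w)\ge P(w^*)$, we get
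$$\frac{1+A'/\lambda}2(\rho+r)^2\le\Gamma(w^*)-\Gamma(w)\le\frac{\rho^2}2+A'\delta .$$
This implies $(\rho+r)^2\le\rho^2+\beta r^2$, which is false. The claim follows.

Consequently, $S\le S_{\max}:=\max\{1,\sqrt2\,\bar S\}$ throughout, and there are at most $2\log_2S_{\max}\le2S_{\max}$ rejections. An accepted trial satisfies
$$\sqrt{A'}-\sqrt A\ge\frac a{2\sqrt{A'}}=\frac1{2\sqrt M}\ge\frac{\sqrt T}{2S_{\max}},$$
so there are at most $\lceil2S_{\max}\rceil\le3S_{\max}$ of them. Finally, $5S_{\max}\le8\max\{1,\bar S\}$.
\end{proof}

\begin{theorem}
The RMPG algorithm is well defined, and $F(x^{k+1})\preceq F(x^k)$ for all $k\in\NN$.
\end{theorem}

\begin{proof}
Each subproblem has a proper, lower semicontinuous and strongly convex objective, and hence a unique solution in $D$. Each call to ACC terminates by Lemma~\ref{lem:acc}(ii) with $\nu=0$. Monotonicity is enforced by Step~2.
\end{proof}

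\section{Asymptotic convergence analysis}\label{sec:conv}

This section uses only the continuity of the gradients. Let $P_k$ be the function \eqref{eq:P} with $(x,\lambda)=(x^k,\lambda_k)$, let $w^k$ be its minimizer, and set
$$r_k:=\lambda_k\eta_k,\qquad s_k:=\|x^{k+1}-x^k\|,\qquad\rho_k:=\|w^k-x^k\|,\qquad e_k:=\frac{\beta_k(\rho_k^2+r_k^2)}{2\lambda_k}.$$
We call $r_k$ the {\it radius} of iteration $k$. The iteration is {\it long} if $i_k=0$ and $s_k>r_k$, and {\it short} otherwise. Step~3.2 is executed only at long iterations, and Step~3.3 only at short ones.

\begin{lemma}\label{lem:key}
For every $k\in\NN$, the following hold.
\begin{itemize}
\item[{\bf(i)}] $P_k(x^{k+1})\le P_k(w^k)+e_k$ and $|s_k-\rho_k|\le(\rho_k+r_k)/10$. In particular, $\rho_k\le(10s_k+r_k)/9$ and $\rho_k^2\le2(s_k^2+r_k^2)$.
\item[{\bf(ii)}] If $F(w)\preceq F(x^{k+1})$, then
\begin{equation}\label{eq:fejer}
\|x^{k+1}-w\|^2\le\|x^k-w\|^2-\frac25s_k^2+\frac1{25}r_k^2 .
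\end{equation}
\item[{\bf(iii)}] $\Phi_{x^{k+1}}(w)\ge-(\rho_k/\lambda_k)\|w-x^{k+1}\|-e_k$ for all $w\in\RR^n$.
\end{itemize}
\end{lemma}

\begin{proof}
We drop the index $k$ and write $x^+:=x^{k+1}$ and $w^*:=w^k$.

(i) Apply \eqref{eq:inv} to the last triple, with $w=w^*$. Since $A\ge T$, we get $P(v)-P(w^*)\le\rho^2/(2T)+\delta=e$. If Step~2 refuses $v$, then $P(v)\ge\Phi_x(v)>0=P(x)$. Thus $P(x^+)\le P(v)\le P(w^*)+e$ in both cases. By \eqref{eq:sc},
$$|s-\rho|\le\|x^+-w^*\|\le\sqrt{2\lambda e}\le(\rho+r)/10 .$$
The remaining bounds follow by rearranging and by the Cauchy--Schwarz inequality.

(ii) The claim is trivial if $x^+=x$, so assume $x^+=v$. Let $(A_t,u_t,z_t)$, $t=1,\ldots,J$, be the accepted triples, and set $A_0:=0$, $a_t:=A_t-A_{t-1}$ and $\mu_t:=A_t/(\lambda+A_t)<1$. Inequality \eqref{eq:inv} can be rewritten as
$$\|z_t-w\|^2\le\|x-w\|^2+2\lambda\mu_t\big(\Phi_x(w)-P(u_t)+\delta\big).$$
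By the hypothesis on $w$, item (i) and $P(w^*)\le P(u_t)$,
$$\Phi_x(w)\le\Phi_x(x^+)=P(x^+)-\frac{s^2}{2\lambda}\le P(u_t)+e-\frac{s^2}{2\lambda}.$$
Hence, for every $t$,
\begin{equation}\label{eq:zt}
\|z_t-w\|^2\le\|x-w\|^2+\beta(\rho^2+2r^2)-\mu_ts^2 .
\end{equation}
The update rule gives $x^+=u_J=\sum_t(a_t/A_J)z_t$. Moreover, $a_tA_t\ge(A_t^2-A_{t-1}^2)/2$ and $A_J\ge T\ge100\lambda$, so
$$\sum_{t=1}^J\frac{a_t}{A_J}\mu_t\ge\frac{\sum_ta_tA_t}{A_J(\lambda+A_J)}\ge\frac{A_J}{2(\lambda+A_J)}\ge\frac{50}{101}.$$
Averaging \eqref{eq:zt} with the weights $a_t/A_J$ and using item (i), we arrive at
$$\|x^+-w\|^2\le\|x-w\|^2+\frac{2s^2+4r^2}{100}-\frac{50}{101}s^2,$$
which implies \eqref{eq:fejer}.

(iii) The vector $g:=(x-w^*)/\lambda$ belongs to $\partial\Phi_x(w^*)$ and has norm $\rho/\lambda$. Expanding the squares in $P$ gives
$$\Phi_x(x^+)-\Phi_x(w^*)-g^\top(x^+-w^*)=P(x^+)-P(w^*)-\frac1{2\lambda}\|x^+-w^*\|^2\le e .$$
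Together with \eqref{eq:basic}, this yields
$$\Phi_{x^+}(w)\ge\Phi_x(w)-\Phi_x(x^+)\ge\Phi_x(w^*)+g^\top(w-w^*)-\Phi_x(x^+)\ge g^\top(w-x^+)-e,$$
and the claim follows.
\end{proof}

Item (iii) keeps the residual $\rho_k/\lambda_k$ of order $\eta_k$ during any number of halvings, although the scalarization changes with every iterate.

\begin{lemma}\label{lem:short}
Let iteration $k$ be short.
\begin{itemize}
\item[{\bf(i)}] We have $\rho_k\le\sqrt2\,r_k$ and $s_k\le2r_k$.
\item[{\bf(ii)}] Suppose also that $\lambda_k\le\alpha$ and that $\|\nabla G_j(w)-\nabla G_j(x^{k+1})\|\le\eta_k/2$ for all $j$ and all $w\in D\cap\BB(x^{k+1},r_k)$. Then Step~3.1 is executed.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $\chi_k:=1+\rho_k^2/r_k^2$. If $i_k=0$, then $s_k\le r_k$, so $\rho_k\le11r_k/9$ and $\chi_k\le5/2$.

If $i_k\ge1$, then iteration $k-1$ executed Step~3.3. It is therefore short, with $i_{k-1}=i_k-1$, $\eta_{k-1}=\eta_k$ and $\lambda_{k-1}=2\lambda_k$. By \eqref{eq:sc}, the identity $P_k(x^k)=0$ and Lemma~\ref{lem:key}(iii),
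$$-\frac{\rho_k^2}{2\lambda_k}\ge P_k(w^k)\ge-\frac{\rho_{k-1}}{\lambda_{k-1}}\rho_k-e_{k-1}+\frac{\rho_k^2}{2\lambda_k}\ge-\frac{\lambda_k}2\Big(\frac{\rho_{k-1}}{\lambda_{k-1}}\Big)^2-e_{k-1}.$$
Since $e_{k-1}=\beta_{k-1}\lambda_k\eta_k^2\chi_{k-1}$, dividing by $\lambda_k\eta_k^2/2$ gives $\chi_k\le(1+2\beta_{k-1})\chi_{k-1}$. Going back to the short iteration $k-i_k$, whose counter is zero, we obtain
$$\chi_k\le\frac52\exp\Big(\sum_{i\ge0}\frac1{50(i+1)^2}\Big)<3 .$$
Thus $\rho_k\le\sqrt2\,r_k$ in both cases, and Lemma~\ref{lem:key}(i) gives $s_k\le(11\rho_k+r_k)/10\le2r_k$.

(ii) Drop the index $k$ and write $x^+:=x^{k+1}$. By item (i), $\rho/\lambda\le\sqrt2\,\eta$ and $e\le3\eta r/200$. For $w\in D\cap\BB(x^+,r)$, the hypothesis on the gradients and Lemma~\ref{lem:key}(iii) give
$$\psi_{x^+}(w)\ge\Phi_{x^+}(w)-\frac{\eta r}2\ge-\Big(\sqrt2+\frac3{200}+\frac12\Big)\eta r\ge-2\eta r .$$
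Because $\psi_{x^+}$ is convex and vanishes at $x^+$, it follows that $\psi_{x^+}(w)\ge-2\eta\max\{r,\|w-x^+\|\}$ for all $w$. Inserting this in \eqref{eq:theta} and using $r\le\alpha\eta$, we get $|\theta_\alpha(x^+)|\le\max\{2\eta r,2\alpha\eta^2\}=2\alpha\eta^2$.
\end{proof}

We now bring in the completeness assumption of \cite{BMPS}.

\vspace{8pt}
\noindent{\bf Assumption (A1):} {\it Whenever $\{y^k\}\subset D$ satisfies $F(y^{k+1})\preceq F(y^k)$ for all $k$, some $y\in D$ satisfies $F(y)\preceq F(y^k)$ for all $k$.}
\vspace{8pt}

We use (A1) only to know that the closed set $\Omega$ below is nonempty. Define
\begin{equation}\label{eq:R}
\Omega:=\{x\in D\mid F(x)\preceq F(x^k),\ \forall k\in\NN\},\qquad R:=\dist(x^0,\Omega)+\alpha\eta_0 .
\end{equation}

\begin{remark}\label{rem:A1}
The condition used in \cite{TFY23,MIY} implies that, for some $R_0$, every $x$ with $F(x)\preceq F(x^0)$ admits a point $y\in\BB(x^0,R_0)$ with $F(y)\preceq F(x)$. By compactness and lower semicontinuity, $\Omega$ then meets $\BB(x^0,R_0)$. Our results therefore also hold in that setting, with $R\le R_0+\alpha\eta_0$.

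Assumption (A1) covers further problems. Take $D=\{x\in\RR^2\mid x_1>0,\ x_1x_2\ge1\}$, $G_1(x)=(x_1-1)^2$, $G_2(x)=2x_1$, $H_1=H_2=\iota_D$ and $x^0=(4,1)$. Along a sequence with nonincreasing values of $F$, either the first coordinate is eventually constant or $F(1,1)$ is a lower bound. So (A1) holds. No $R_0$ exists, since for $x_1\le1$ the relation $F(y)\preceq F(x)$ forces $y_2\ge1/x_1$. Moreover, neither $F_1+F_2=x_1^2+1$ nor $\Phi_{x^0}=\max\{x_1^2-2x_1,2x_1\}-8$ attains its infimum on $D$.
\end{remark}

\begin{lemma}\label{lem:bound}
Under (A1), we have $\sum_kr_k^2\le30R^2$. For all $k,l\in\NN$, we also have $\|x^k-x^l\|\le2R$, $r_k\le4R$ and
\begin{equation}\label{eq:balls}
\BB(w^k,\rho_k+r_k)\cup\BB(x^{k+1},r_k)\subset\BB(x^0,12R).
\end{equation}
\end{lemma}

\begin{proof}
Let $\hat x$ be a point of $\Omega$ nearest to $x^0$, and let $V_k:=\|x^k-\hat x\|^2+r_k^2/10$. By \eqref{eq:fejer},
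$$V_{k+1}-V_k\le\begin{cases}
\big(\frac1{25}-\frac1{10}\big)r_k^2+\frac1{10}(\alpha\eta_{k+1})^2&\text{after Step 3.1},\\[3pt]
\big(-\frac25+\frac1{25}+\frac3{10}\big)r_k^2&\text{after Step 3.2},\\[3pt]
\big(\frac1{25}-\frac3{40}\big)r_k^2&\text{after Step 3.3}.
\end{cases}$$
Each coefficient of $r_k^2$ is below $-1/30$, and the tolerance is halved at every execution of Step~3.1. Summation gives
$$V_k+\frac1{30}\sum_{l<k}r_l^2\le\|x^0-\hat x\|^2+\frac{(\alpha\eta_0)^2}{10}\sum_{c\ge0}4^{-c}\le R^2 .$$
This proves the first three assertions. Lemma~\ref{lem:key}(i) then gives $\rho_k\le(20R+4R)/9\le3R$, and \eqref{eq:balls} follows from the triangle inequality.
\end{proof}

\begin{theorem}\label{thm:conv}
Under (A1), the sequence $\{x^k\}$ generated by the RMPG algorithm satisfies
$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le(78c_n+34)R,$$
and it converges to a weakly Pareto optimal point $\bar x\in\Omega$ of problem \eqref{eq:prob}.
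\end{theorem}

\begin{proof}
Let $k$ be a long iteration and let $k'$ be the next one, with $k':=\infty$ if there is none. Since $i_k=0$, we have $r_k\ge\alpha\eta_k$. No iteration strictly between $k$ and $k'$ executes Step~3.2. Among these iterations, those in the cycle of $k$ thus have radii $2r_k,r_k,r_k/2,\ldots$, and those in the $t$-th following cycle have radii at most $2^{-t}r_k,2^{-t-1}r_k,\ldots$. Consequently,
\begin{equation}\label{eq:between}
\sum_{k<l<k'}r_l\le6r_k,\qquad\sum_{k\le l<k'}r_l^2\le\Big(1+\frac{16}3+\frac49\Big)r_k^2\le7r_k^2 .
\end{equation}
In the same way, the radii of the short iterations not preceded by a long one add up to at most $4\alpha\eta_0\le4R$. Using Lemma~\ref{lem:short}(i) at short iterations and $r_k<s_k$ at long ones, we get
\begin{equation}\label{eq:len}
\sum_{k=0}^\infty s_k\le8R+13\sum_{k\ \rm long}s_k .
\end{equation}

Now let $k<k'<\infty$ be consecutive long iterations, and let $l\ge k'$. Adding the inequalities \eqref{eq:fejer} for the iterations $k,\ldots,k'-1$, with $w=x^l$, and using \eqref{eq:between}, we obtain
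$$\|x^{k'}-x^l\|^2\le\|x^k-x^l\|^2-\frac25s_k^2+\frac7{25}r_k^2\le\|x^k-x^l\|^2-\frac3{25}s_k^2 .$$
Hence the subsequence of $\{x^k\}$ indexed by the long iterations is self-contracted. The choice $l=k'$ also shows that $s_k\le3\|x^{k'}-x^k\|$. The last long iteration, if there is one, has $s_k\le2R$. By Lemmas~\ref{lem:self} and~\ref{lem:bound}, $\sum_{k\ \rm long}s_k\le6c_nR+2R$, and \eqref{eq:len} gives the length bound. So $\{x^k\}$ converges to some $\bar x$, which lies in $\Omega$ by lower semicontinuity and monotonicity.

Next, every cycle is finite. Indeed, the radii are bounded, so an infinite cycle would eventually execute only Step~3.3. Its iterations would then be short, with $\lambda_k\to0$, $r_k\to0$ and $\eta_k$ constant. Since the gradients are uniformly continuous on $\BB(x^0,12R)$, Lemma~\ref{lem:short}(ii) would end the cycle. Therefore $\eta_k\to0$ and $\liminf_k|\theta_\alpha(x^k)|=0$.

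Finally, suppose that $F(w)\prec F(\bar x)$ for some $w$, and put $b:=-\Phi_{\bar x}(w)>0$. Then $\psi_{x^k}(w)\le\Phi_{x^k}(w)\le-b$ for all $k$. Testing \eqref{eq:theta} with $x^k+t(w-x^k)$, $t\in(0,1]$, gives
$$\theta_\alpha(x^k)\le-tb+\frac{t^2}{2\alpha}\|w-x^k\|^2 .$$
For a small fixed $t$, the right-hand side is at most $-tb/2$ for all $k$, a contradiction.
\end{proof}

The accepted inner points of iteration $k$ lie in $\BB(w^k,\rho_k+r_k)$. Since $r_k\to0$ and $\rho_k\to0$, they converge to $\bar x$ as well.

\section{Iteration-complexity bound}\label{sec:compl}

Let $N(\varepsilon)$ be the total number of subproblems, accepted or rejected, that are solved until Step~3 first finds $|\theta_\alpha(x^{k+1})|\le\varepsilon$. We use the following condition, which is weaker than the global Lipschitz assumption of \cite{BMPS}.

\vspace{8pt}
\noindent{\bf Assumption (A2):} {\it There is $\nu\in(0,1]$ such that, on each bounded subset of $D$, all the gradients $\nabla G_j$ are $(\nu,L)$-H\"older for some $L$.}
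\vspace{8pt}

Below, $C_\nu$ denotes a constant that depends only on $\nu$ and may change from line to line. We first bound the cost of one cycle.

\begin{lemma}\label{lem:cycle}
Consider a cycle with tolerance $\eta$ and bounded radii, and let $\hat r$ be its largest radius. Let $\nu\in(0,1]$. Suppose that, for each of its iterations $k$, all $\nabla G_j$ are $(\nu,L)$-H\"older on $D\cap\BB(w^k,\rho_k+r_k)$ and on $D\cap\BB(x^{k+1},r_k)$. Put
$$X:=\frac{L\hat r^\nu+\hat r/\alpha}\eta\ge1 .$$
Then the cycle has at most $(3/\nu)\log_2(2X)$ iterations and solves at most $C_\nu X^\sigma$ subproblems.
\end{lemma}

\begin{proof}
Write $\hat r=2^p\alpha\eta$ with $p\in\NN$, so that $2^p\le X$. The first $p+1$ iterations have counter zero and radii $2^{-p}\hat r,\ldots,\hat r$. The following ones, if any, are short, with counters $i=1,2,\ldots$ and radii $2^{-i}\hat r$. If $i\ge\nu^{-1}\log_2(2X)$, then $\lambda_k\le\alpha$ and $Lr_k^\nu\le\eta/2$, so Lemma~\ref{lem:short}(ii) ends the cycle. The number of iterations is thus at most
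$$p+1+\lceil\nu^{-1}\log_2(2X)\rceil\le(3/\nu)\log_2(2X).$$

For each $i\ge0$, at most two iterations have radius $2^{-i}\hat r$, and they have $\beta_k\ge1/(100(i+1)^2)$. By Lemma~\ref{lem:acc}(ii), each of them solves at most $9+8\big(400(i+1)^22^{-i\nu}X\big)^\sigma$ subproblems, including the one in Step~3. The total is at most
$$\frac{27}\nu\log_2(2X)+16\,(400X)^\sigma\sum_{i\ge0}(i+1)^{2\sigma}2^{-i\nu\sigma}\le C_\nu X^\sigma,$$
as claimed.
\end{proof}

Our main result follows by summing over the cycles.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). Let $R$ be as in \eqref{eq:R}, and let $L$ be a H\"older constant of the gradients on $D\cap\BB(x^0,12R)$. For $0<\varepsilon\le2\alpha\eta_0^2$, put
$$Q:=\frac{\alpha(LR^\nu+R/\alpha)^2}\varepsilon .$$
Then the RMPG algorithm has the following properties.
\begin{itemize}
\item[{\bf(i)}] $N(\varepsilon)\le C_\nu\,Q^{1/(1+3\nu)}$. In particular, for $\nu=1$,
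$$N(\varepsilon)\le C_1\sqrt{1+\alpha L}\,\Big(\frac{R^2}{\alpha\varepsilon}\Big)^{1/4}.$$
\item[{\bf(ii)}] These subproblems are solved within $\nu^{-1}\log_2^2(512Q)$ iterations, each of which makes one separate evaluation of every $H_j$.
\item[{\bf(iii)}] $N(\varepsilon)=o(\varepsilon^{-1/(1+3\nu)})$ as $\varepsilon\downarrow0$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:bound}, Lemma~\ref{lem:cycle} applies to every cycle. Number the cycles by $c=0,1,\ldots$. Let $\bar\eta_c=2^{-c}\eta_0$, $\hat r_c$ and $X_c$ be the tolerance, the largest radius and the value of $X$ for cycle $c$. Let $c_\varepsilon$ be the least $c$ with $2\alpha\bar\eta_c^2\le\varepsilon$. The required point is found no later than the end of cycle $c_\varepsilon$, and
\begin{equation}\label{eq:ceps}
\bar\eta_{c_\varepsilon}\ge\sqrt{\varepsilon/(8\alpha)} .
\end{equation}
Since $\hat r_c\le4R$, we have $X_c\le2^{c-c_\varepsilon}\cdot4\sqrt{8Q}$. Therefore
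$$N(\varepsilon)\le C_\nu\sum_{c=0}^{c_\varepsilon}X_c^\sigma\le C_\nu Q^{\sigma/2},$$
which is (i).

From $\eta_0\le R/\alpha$ and \eqref{eq:ceps}, we get $2^{c_\varepsilon}\le\sqrt{8Q}$. Hence both $c_\varepsilon+1$ and $\log_2(2X_c)$, for $c\le c_\varepsilon$, are at most $\frac12\log_2(512Q)$. The iteration count in Lemma~\ref{lem:cycle} now gives (ii).

Lemma~\ref{lem:bound} also shows that $\hat r_c\to0$, so $X_c=o(2^c)$. It follows that $\sum_{c\le c_\varepsilon}X_c^\sigma=o(2^{\sigma c_\varepsilon})=o(\varepsilon^{-\sigma/2})$, which is (iii).
\end{proof}

The bound in \cite[Theorem~5.4]{BMPS} is expressed through the objective gaps $F_j(x^0)-F_j(\bar x)$. It can also be improved in these terms, and (A1) is then unnecessary. Consider the merit function used in \cite{TFY23},
$$\Delta(x):=\sup_{w\in D}\min_j\big(F_j(x)-F_j(w)\big)=-\inf\Phi_x .$$
It is finite if one objective is bounded below. By \eqref{eq:basic}, it also satisfies $\Delta(x^0)\le\max_j(F_j(x^0)-F_j(\bar x))$ for every weakly Pareto optimal $\bar x$.

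\begin{theorem}\label{thm:noA1}
Suppose that $\Delta(x^0)<\infty$ and that all $\nabla G_j$ are $L$-Lipschitz on $D$. There is an absolute constant $C$ such that, for $0<\varepsilon\le2\alpha\eta_0^2$,
$$N(\varepsilon)\le C\sqrt{1+\alpha L}\,\Big(\sqrt{\Delta(x^0)/\varepsilon}+\log_2(8\alpha\eta_0^2/\varepsilon)\Big).$$
\end{theorem}

\begin{proof}
Suppose that iteration $k$ executes Step~3.2. Then $s_k>r_k$, and Lemma~\ref{lem:key}(i) gives $e_k\le s_k^2/(40\lambda_k)$. Using monotonicity and $P_k(x^{k+1})\le P_k(w^k)+e_k\le e_k$, we obtain
$$-\Delta(x^0)\le\Phi_{x^0}(x^{k+1})\le\Phi_{x^k}(x^{k+1})\le e_k-\frac{s_k^2}{2\lambda_k}\le-\frac25r_k\eta_k .$$
Thus $r_{k+1}=2r_k\le5\Delta(x^0)/\eta_k$. A cycle with tolerance $\eta$ therefore has $\hat r\le\max\{\alpha\eta,5\Delta(x^0)/\eta\}$, and so
$$X\le(1+\alpha L)\max\Big\{1,\frac{5\Delta(x^0)}{\alpha\eta^2}\Big\}.$$
By Lemma~\ref{lem:cycle}, it solves at most $C_1\sqrt X$ subproblems. Summing over the cycles $0,\ldots,c_\varepsilon$ and using \eqref{eq:ceps} gives the result.
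\end{proof}

\section{Lower bounds}\label{sec:lower}

We now compare these guarantees with the worst case of the MPG algorithm, and then with that of any deterministic first-order method.

\subsection{The MPG algorithm}

The algorithm of \cite{BMPS} has parameters $\alpha>0$ and $\gamma\in(0,2/\alpha)$, together with two backtracking factors that play no role here. At a point $x$, it computes $d=p_\alpha(x)-x$ and an index $j^*$ maximizing $\nabla G_j(x)^\top d$. It moves to $x+d$ whenever
\begin{equation}\label{eq:mpg}
G_{j^*}(x+d)\le G_{j^*}(x)+\nabla G_{j^*}(x)^\top d+\frac\gamma2\|d\|^2\qquad\text{and}\qquad F(x+d)\preceq F(x).
\end{equation}
This rule lets the iterates oscillate while an objective other than $F_{j^*}$ barely decreases.

\begin{theorem}\label{thm:mpg}
Let $\alpha>0$, $\gamma\in(0,2/\alpha)$, $\kappa\in(0,1/2]$ and $0<b_0\le\min\{1/8,\alpha\gamma\}$. On $\RR^2$, take
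$$G_1(x)=\frac{x_1^2}\alpha,\qquad H_1(x)=0,\qquad G_2(x)=\frac{\kappa x_2^2}\alpha-x_2,\qquad H_2(x)=x_2 .$$
This problem satisfies all the assumptions of \cite{BMPS}, and the MPG iterates from $x^0=(\kappa\sqrt{b_0},1)$ satisfy
\begin{equation}\label{eq:slow}
|\theta_\alpha(x^k)|\ge\frac{\kappa^2b_0}{\alpha(1+8b_0k)^{1/(1-\kappa)}}\quad\forall k\in\NN,\qquad\sum_{k=0}^\infty\|x^{k+1}-x^k\|=\infty .
\end{equation}
\end{theorem}

\begin{proof}
The gradients are Lipschitz, and (A1) holds because the origin minimizes both objectives. Let $x_1\ne0$, $x_2>0$ and $b:=x_1^2/(\kappa x_2)^2\le b_0$. As the functions $H_j$ are linear, $\psi_x(x+d)=\max_j\nabla F_j(x)^\top d$. The vector
$$d:=-\alpha\,\frac{\nabla F_1(x)+b\nabla F_2(x)}{1+b}=-\frac2{1+b}(x_1,\ \kappa bx_2)$$
satisfies $\|d\|^2=4x_1^2/(1+b)$ and $\nabla F_1(x)^\top d=\nabla F_2(x)^\top d=-\|d\|^2/\alpha$. Hence $-d/\alpha\in\partial\psi_x(x+d)$, so $p_\alpha(x)=x+d$ and
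\begin{equation}\label{eq:exth}
|\theta_\alpha(x)|=\frac{\|d\|^2}{2\alpha}\ge\frac{x_1^2}\alpha .
\end{equation}

Since $d_2<0$, we have $\nabla G_2(x)^\top d>\nabla G_1(x)^\top d$, and so $j^*=2$. The first condition in \eqref{eq:mpg} holds because $\kappa d_2^2/\alpha\le\kappa b\|d\|^2/\alpha\le\gamma\|d\|^2/2$. With $\omega:=2b/(1+b)\in(0,1)$, we have
$$x+d=\big(-(1-\omega)x_1,\ (1-\kappa\omega)x_2\big).$$
Thus the second condition holds too, and the new point again has $x_1\neq0$, $x_2>0$ and $b\le b_0$. By induction, MPG always takes the unit step.

Let $b_k$ and $\omega_k$ be the values of $b$ and $\omega$ at $x^k$, and set $\xi_k:=(x_1^k/x_1^0)^2$ and $\zeta_k:=\xi_k^{1-\kappa}\le1$. The inequality $1-\kappa\omega\ge(1-\omega)^\kappa$ gives $(x_2^k)^2\ge\xi_k^\kappa$, and hence $b_k\le b_0\zeta_k$. Therefore
$$\zeta_{k+1}\ge(1-\omega_k)^2\zeta_k\ge(1-4b_0\zeta_k)\zeta_k .$$
As $4b_0\zeta_k\le1/2$, this implies $1/\zeta_{k+1}\le1/\zeta_k+8b_0$. We conclude that
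$$(x_1^k)^2\ge\kappa^2b_0(1+8b_0k)^{-1/(1-\kappa)} .$$
The first claim follows from \eqref{eq:exth}. The second follows from $\|x^{k+1}-x^k\|\ge|x_1^k|\ge\kappa\sqrt{b_0}/(1+8b_0k)$.
\end{proof}

By \eqref{eq:slow}, a single run of MPG can need a constant multiple of $\varepsilon^{-(1-\kappa)}$ iterations for all small $\varepsilon$, with $\kappa$ arbitrarily small. If the starting point may depend on $\varepsilon$, take $\kappa=1/2$ and $b_0=32\alpha\varepsilon$, with $\varepsilon$ small. Then $\|x^0\|\le2$, and $|\theta_\alpha(x^k)|\ge2\varepsilon$ for all $k\le1/(256\alpha\varepsilon)$. So the order $1/\varepsilon$ is attained on a fixed problem, from a bounded set of starting points.

\subsection{Arbitrary first-order methods}

The next bound is the classical smoothed resisting-oracle construction (see \cite{GuzN}), restated for $\theta_\alpha$. We include the short proof for completeness. The method knows the functions $H_j$ and has access to the functions $G_j$ only through their values and gradients.

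\begin{theorem}\label{thm:lower}
Let $\nu\in(0,1]$, $L,R_0,\alpha>0$ and $0<\varepsilon<2R_0^2/\alpha$. Let $n=N\ge1$ and $H_j=\iota_{\BB(0,R_0)}$ for all $j$. Suppose that a deterministic method makes at most $N-1$ queries and returns a point of $D$ with $|\theta_\alpha|\le\varepsilon$ whenever the $G_j$ are convex with $(\nu,L)$-H\"older gradients on $\RR^n$. Then
$$N\ge\Big(\frac{\alpha L^2R_0^{2\nu}}{2048\,\varepsilon}\Big)^{1/(1+3\nu)} .$$
\end{theorem}

\begin{proof}
We may assume that there are exactly $N-1$ queries $y^1,\ldots,y^{N-1}$. Call the output $y^N$, and put $\mu:=R_0/(4N^{3/2})$. Given $y^t$, choose a coordinate $\pi_t$ that maximizes $|y^t_{\pi_t}|$ among those not chosen before, and a sign $\tau_t\in\{-1,1\}$ with $\tau_ty^t_{\pi_t}\ge0$. Define
$$h_t(w):=\max_{l\le t}\big(\tau_lw_{\pi_l}-2(l-1)\mu\big),\qquad f_t(y):=\min_w\Big\{h_t(w)+\frac1{2\mu}\|w-y\|^2\Big\}.$$
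Answer query $t$ as if every $G_j$ were $(L\mu^\nu/2)f_t$.

Since $h_t$ is convex and $1$-Lipschitz, the minimum defining $f_t(y)$ is attained in $\BB(y,\mu)$, and $h_t-\mu/2\le f_t\le h_t$. Also, $\|\nabla f_t(y)-\nabla f_t(y')\|\le\min\{2,\|y-y'\|/\mu\}$. Hence $G:=(L\mu^\nu/2)f_N$ is convex with a $(\nu,L)$-H\"older gradient. For $l>t$ and $w\in\BB(y^t,\mu)$,
$$\tau_lw_{\pi_l}-2(l-1)\mu\le|y^t_{\pi_t}|+\mu-2t\mu\le\tau_tw_{\pi_t}-2(t-1)\mu .$$
So $h_N=h_t$ on $\BB(y^t,\mu)$, and $f_N$ and $f_t$ have the same value and gradient at $y^t$. All answers are therefore consistent with $G_1=\cdots=G_m=G$.

We have $f_N(y^N)\ge-2N\mu=-R_0/(2\sqrt N)$. The point $\hat w\in D$ with coordinates $\hat w_{\pi_l}=-\tau_lR_0/\sqrt N$ satisfies $f_N(\hat w)\le-R_0/\sqrt N$. Thus
$$\psi_{y^N}(\hat w)\le G(\hat w)-G(y^N)\le-E,\qquad E:=\frac{LR_0^{1+\nu}}{16N^{(1+3\nu)/2}} .$$
Testing \eqref{eq:theta} on the segment $[y^N,\hat w]$ gives $\varepsilon\ge tE-2t^2R_0^2/\alpha$ for all $t\in[0,1]$. The choice $t=1$ shows that $E<4R_0^2/\alpha$. We may then take $t=\alpha E/(4R_0^2)$, which gives $\varepsilon\ge\alpha E^2/(8R_0^2)$. This is the stated bound.
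\end{proof}

These instances satisfy (A1) and (A2). With $x^0=0$ and $\alpha\eta_0=R_0$, we have $R\le2R_0$. Hence Theorems~\ref{thm:main}(i) and~\ref{thm:lower} agree up to a factor depending only on $\nu$ whenever $\alpha LR_0^{\nu-1}\ge1$. The dimension of the hard instance grows as $\varepsilon$ decreases, so there is no conflict with Theorem~\ref{thm:main}(iii).

\section{Conclusion}\label{sec:concl}

Under the assumptions of \cite{BMPS}, the dimension-free complexity of reaching $|\theta_\alpha|\le\varepsilon$ by a deterministic first-order method is of order $\varepsilon^{-1/4}$, whereas the worst case of the MPG algorithm is of order $1/\varepsilon$. The RMPG algorithm attains the optimal order and adapts to local H\"older continuity. Its iterates are monotone in every objective and converge, with finite length, to a weakly Pareto optimal point. Our results are theoretical: the constants were chosen to keep the proofs short, and the method has not been tested numerically. It remains to be seen whether the same guarantees hold for an explicit line search that never discards a subproblem.

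\end{document}
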